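\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ls}{\mathcal{L}}

\title{Finite-Batch Contrastive Learning as Distributionally Robust Optimization: An Exact Equivalence with Optimal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu et al.\ showed that the InfoNCE loss with infinitely many negatives is a distributionally robust optimization (DRO) objective for the KL divergence. Existing comparisons between this limit and the loss with $N$ negatives have errors exponential in the inverse temperature $1/\tau$. We prove an equivalence that is exact for every $N\ge2$ and every $\tau$. (1) InfoNCE with $N$ negatives equals KL-penalized DRO over the distributions $Q$ that satisfy $Q(A)\ge Q_0(A)^N$ for all events $A$, where $Q_0$ is the sampling distribution. No unrestricted $\phi$-divergence penalty gives such a representation. (2) The multiplier of the KL penalty lies between $\tau N\log\frac{N}{N-1}$ and $\tau\frac{\log N}{\log N-1+1/N}$, and both constants are optimal for every $N$. (3) As consequences, we bound the unbiased loss with a sampling error independent of $\tau$, and we show that the best value of the finite-batch objective is either infinite or within the same two factors of the mutual information.
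\end{abstract}

\section{Introduction}

Contrastive learning (CL) trains a similarity score by comparing a positive pair with a batch of negatives \cite{oord,simclr}. The negatives are drawn without labels, so some of them belong to the class of the anchor \cite{chuang}. Wu et al.\ \cite{wu} explained why the InfoNCE loss tolerates this sampling bias. Their main theorem \cite[Theorem 3.2]{wu} identifies InfoNCE with distributionally robust optimization (DRO) over a KL ball of negative distributions, with the temperature $\tau$ as the Lagrange multiplier.

That theorem has an expectation inside the logarithm, which corresponds to infinitely many negatives. Training uses a finite number $N$ of them. The known way to pass from one loss to the other is to bound their difference, and the best bounds we know have the form $e^{c/\tau}/N$ \cite{whiteley,li}. At common temperatures and batch sizes these bounds are vacuous. Two questions therefore remain: \textit{1) Which distributions does InfoNCE with $N$ negatives protect against? 2) How does $\tau$ price a deviation from the sampling distribution when $N$ is finite?}

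We answer both in Theorem~\ref{thm:main}. The adversary of finite-batch InfoNCE sees the $N$ negatives and selects one of them, paying for the entropy that its choice removes. This defines a divergence $D_N$, for which the loss is exactly a DRO objective. This first step is a direct duality argument, and the set on which $D_N$ is finite is known from auction theory \cite{border}. Our main contribution is the comparison
\[
N\log\frac{N}{N-1}\cdot\KL\;\le\;D_N\;\le\;\frac{\log N}{\log N-1+1/N}\cdot\KL ,
\]
valid on the whole of that set, with optimal constants. A finite batch thus has two effects. It removes an explicit family of distributions from the adversary, and it multiplies the temperature by a bounded factor. The bounds on this factor do not depend on $\tau$, on the range of the scores, or on the data distribution. The equivalence of Wu et al.\ is the limit $N\to\infty$.

We then revisit two consequences of that equivalence. We remove the exponential dependence on $1/\tau$ from the sampling error in the bound on the unbiased loss (Theorem~\ref{thm:gen}). We also determine when the finite-batch objective measures mutual information (MI), and how accurately (Theorem~\ref{thm:mi}).

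\section{Related Work}

\textbf{Contrastive Learning.}
Wang and Isola \cite{wangisola} studied the limit of InfoNCE as $N\to\infty$. For the decoupled loss \cite{yeh} used in \cite{wu} and here, Whiteley \cite{whiteley} bounded the distance to the limit by $(e^{2/\tau}-1)^2/(8N)$ for cosine scores, and showed that exponential dependence on $1/\tau$ cannot be avoided as $N$ grows. Li et al.\ \cite{li} obtained a bound of the same form by a stability argument. Tian \cite{tian} gave a min-max formulation of CL in which one player weights the sample pairs. Qiu et al.\ \cite{qiu} used KL-DRO to assign a temperature to each anchor.

\textbf{Distributionally Robust Optimization.}
Levy et al.\ \cite{levy} bounded the bias of mini-batch DRO objectives, and Li \cite{yanli} studied their sample complexity for general $\phi$-divergences. Dentcheva and Ruszczy\'nski \cite{dentcheva} treated the expected mini-batch risk as a risk measure in its own right. We take the same view and compare the resulting penalty with the KL divergence.

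\textbf{Selection from a Batch.}
Border \cite{border} characterized the distributions obtainable by selecting one of $N$ independent samples. For pairwise comparisons, the fact that maximum-entropy rules are softmax rules appears in Aldous and Kolesnik \cite{aldous}, who credit Joe. Softmax selection is also called soft best-of-$N$ sampling \cite{verdun}, and $\log N-1+1/N$ is the familiar KL formula for best-of-$N$ sampling \cite{beirami}. The result closest to our comparison is due to Phan et al.\ \cite[Theorem 2]{phan}. They show that the KL divergence of the softmax-selected law is at most the expected entropy deficit of the weights, which corresponds to $\KL\le D_N$. We find the optimal constant in that inequality and prove the optimal reverse inequality. Our reduction to two-point distributions is inspired by the extreme points of mean-preserving contractions \cite{kms,arieli}.

\textbf{Mutual Information.}
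Mini-batch Donsker--Varadhan objectives need not be lower bounds on MI \cite{poole}, and distribution-free high-confidence lower bounds from $N$ samples are $O(\log N)$ \cite{mcallester}. Ryu et al.\ \cite{ryu} identified the divergence targeted by InfoNCE when the positive appears in the denominator. Section~\ref{sec:mi} treats the decoupled loss.

\section{Finite-Batch Contrastive Learning as DRO}

We first show that the population equivalence cannot hold unchanged at finite $N$. We then give its finite-batch form and read off the roles of $\tau$ and $N$.

\textbf{Notation.}
Samples lie in a standard Borel space $\mathcal A$. Anchors $x$ have law $P_X$, positives have law $P_0=P_{Y|X=x}$, and negatives $y_1,\dots,y_N$ are i.i.d.\ with law $Q_0=P_Y$. Scores are bounded and measurable. When the anchor is fixed we write $f$ for $f_\theta(x,\cdot)$. Put
\[
R_N^\tau(f)=\tau\,\E\log\Big(\frac1N\sum_{i=1}^Ne^{f(y_i)/\tau}\Big),
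\qquad
R_\infty^\tau(f)=\tau\log\E_{Q_0}[e^{f/\tau}].
\]
The InfoNCE loss with $N$ negatives is defined by
\begin{equation}\label{eq:loss}
\tau\Ls^{N}_{\mathrm{InfoNCE}}=\E_{P_X}\big[-\E_{P_0}[f]+R_N^\tau(f)\big].
\end{equation}
The case $N=\infty$ is the loss of \cite{wu}. In penalized form, their equivalence is
\begin{equation}\label{eq:pop}
R_\infty^\tau(f)=\max_Q\big\{\E_Q[f]-\tau\KL(Q\|Q_0)\big\},
\end{equation}
and the maximizer is the Gibbs law $dQ\propto e^{f/\tau}dQ_0$.

\subsection{Motivation}

Wu et al.\ train on STL10 with $\tau=0.2$ and batch size $256$. At this temperature the bound $(e^{2/\tau}-1)^2/(8N)$ drops below $1$ only when $N$ exceeds $6\times10^7$. One might try to repair \eqref{eq:pop} by changing the temperature, or by using another divergence $D_\phi(Q\|Q_0)=\E_{Q_0}[\phi(dQ/dQ_0)]$. Neither is enough.

\begin{proposition}\label{prop:no}
Let $Q_0$ be atomless, $2\le N<\infty$ and $\tau>0$. There is no convex $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$ such that $R_N^\tau(f)=\sup_{Q\ll Q_0}\{\E_Q[f]-D_\phi(Q\|Q_0)\}$ for all $f$.
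\end{proposition}

Appendix~\ref{app:no} contains the proof. The function $\phi$ is allowed to depend on $N$, $\tau$ and $Q_0$.

\subsection{Understanding Finite-Batch CL from DRO}

\textbf{A. The finite-batch adversary.}
A \emph{selection rule} is a measurable map $p$ from batches $(y_1,\dots,y_N)$ to probability vectors $(p_1,\dots,p_N)$. Draw an index $I$ from $p$ and let $Q^p$ be the law of $y_I$. The cost of the rule is its expected entropy deficit,
\[
C(p)=\E\sum_{i=1}^Np_i\log(Np_i)\in[0,\log N].
\]

\begin{definition}[Batch CL-DRO]
The \emph{batch divergence} and the \emph{Border set} are
\[
D_N(Q\|Q_0)=\inf\{C(p):Q^p=Q\},\qquad
\B_N(Q_0)=\{Q:\ Q(A)\ge Q_0(A)^N\text{ for all events }A\},
\]
with $\inf\emptyset=\infty$. For $t>0$, the batch CL-DRO objective is
\[
\Ls^{N,t}_{\mathrm{CL\text{-}DRO}}=\E_{P_X}\big[-\E_{P_0}[f]+V_N^t(f)\big],
\qquad
V_N^t(f)=\sup_{Q\in\B_N(Q_0)}\big\{\E_Q[f]-t\KL(Q\|Q_0)\big\}.
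\]
\end{definition}

\textbf{B. The equivalence.}
For $N\ge2$ define
\begin{equation}\label{eq:ab}
a_N=N\log\frac N{N-1},\qquad b_N=\frac{\log N}{\log N-1+1/N}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\tau>0$.
\begin{enumerate}
\item[(i)] For every score $f$ and every radius $\eta>0$,
\[
R_N^\tau(f)=\max_Q\{\E_Q[f]-\tau D_N(Q\|Q_0)\},
\qquad
\inf_{t>0}\{R_N^t(f)+t\eta\}=\max_{D_N(Q\|Q_0)\le\eta}\E_Q[f].
\]
\item[(ii)] $D_N(Q\|Q_0)$ is finite exactly when $Q\in\B_N(Q_0)$, and then
\begin{equation}\label{eq:comp}
a_N\KL(Q\|Q_0)\le D_N(Q\|Q_0)\le b_N\KL(Q\|Q_0).
\end{equation}
\item[(iii)] For every score $f$,
\begin{equation}\label{eq:sand}
V_N^{b_N\tau}(f)\le R_N^\tau(f)\le V_N^{a_N\tau}(f).
\end{equation}
Consequently, every model $f_\theta$ has an effective temperature $t\in[a_N\tau,b_N\tau]$ for which
\[
\tau\Ls^N_{\mathrm{InfoNCE}}=\Ls^{N,t}_{\mathrm{CL\text{-}DRO}}.
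\]
\item[(iv)] For every atomless $Q_0$, neither \eqref{eq:comp} nor \eqref{eq:sand} remains true if $a_N$ is increased or $b_N$ is decreased.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Most of the work goes into the upper bound in \eqref{eq:comp}. This is the direction that certifies robustness, since it shows that a small loss controls $\E_Q[f]$ for every $Q$ in the Border set that is close to $Q_0$ in KL divergence. Table~\ref{tab} lists some values of the constants.

\begin{table}[h]
\centering
\caption{\textbf{Optimal constants}, rounded. The last row is the temperature above which Corollary~\ref{cor:slack} applies to all scores in $[-1,1]$.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$N$ & 2 & 16 & 256 & 4096 & 65536\\
\midrule
$a_N$ & 1.386 & 1.033 & 1.002 & 1.000 & 1.000\\
$b_N$ & 3.589 & 1.511 & 1.219 & 1.137 & 1.099\\
$2/(b_N\log N)$ & 0.804 & 0.477 & 0.296 & 0.212 & 0.164\\
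\bottomrule
\end{tabular}
\end{table}

We next bound the unbiased loss $\Ls_{\mathrm{unbiased}}=\E_{P_X}[-\E_{P_0}[f]+\E_{Q^{\mathrm{ideal}}}[f]]$ of \cite{wu}. The ideal negative distribution $Q^{\mathrm{ideal}}$ may depend on the anchor, and it may lie outside the Border set. We measure the violation by
\[
\varepsilon_N(Q)=\sup_A\{Q_0(A)^N-Q(A)\}\ge0 .
\]
Let $\widehat\Ls_{\mathrm{InfoNCE}}$ be the loss \eqref{eq:loss} evaluated on one shared draw of $N$ negatives. As in \cite{wu}, only the error due to the negatives is studied, so anchors and positives are integrated exactly.

\begin{theorem}[Generalization bound]\label{thm:gen}
Let the scores take values in an interval of length $M$, and let $N\ge2$ and $\tau>0$.
\begin{enumerate}
\item[(i)] For every distribution $Q$,
\begin{equation}\label{eq:any}
\E_Q[f]\le R_N^\tau(f)+b_N\tau\KL(Q\|Q_0)+M\varepsilon_N(Q).
\end{equation}
Neither of the coefficients $b_N$ and $M$ can be lowered in general.
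\item[(ii)] Fix a finite model class $\mathbb F$ and an integer $2\le n\le N$. Suppose $\E_{P_X}\KL(Q^{\mathrm{ideal}}\|Q_0)\le\eta$. With probability at least $1-\rho$, every model in $\mathbb F$ satisfies
\[
\Ls_{\mathrm{unbiased}}\le\tau\widehat\Ls_{\mathrm{InfoNCE}}+b_n\tau\eta
+M\,\E_{P_X}[\varepsilon_n(Q^{\mathrm{ideal}})]
+M\sqrt{\frac{\log(|\mathbb F|/\rho)}{2\lfloor N/n\rfloor}} .
\]
\item[(iii)] If $Q_0=(1-r)Q^{\mathrm{ideal}}+rQ^+$ for some distribution $Q^+$ and some $r\in(0,1)$, then $\KL(Q^{\mathrm{ideal}}\|Q_0)\le\log\frac1{1-r}$ and $\varepsilon_n(Q^{\mathrm{ideal}})\le r^n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:gen} contains the proof. Part (iii) is the false-negative model of \cite{chuang}. For fixed $r$, a choice of $n$ of order $\log N$ makes the last two terms in (ii)
\[
O\Big(M\sqrt{\log N\,\log(e|\mathbb F|/\rho)/N}\Big)
\]
at every temperature. The sampling error in \cite[Theorem 3.3]{wu} has order $e^{M/\tau}\sqrt{\log(|\mathbb F|/\rho)/N}$ for large $N$. That theorem omits the radius term $\tau\eta$ as a constant. Here the radius term is displayed and carries the factor $b_n<3.6$.

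\subsection{Understanding $\tau$ and $N$ from DRO}

\textbf{A. Robust radius.}
By \eqref{eq:comp}, the ambiguity set in Theorem~\ref{thm:main}(i) satisfies
\[
\B_N\cap\{\KL\le\eta/b_N\}\ \subseteq\ \{D_N\le\eta\}\ \subseteq\ \B_N\cap\{\KL\le\eta/a_N\}.
\]
As in the population case, the temperature that corresponds to a given $\eta$ depends on the score and on the anchor. Lowering the temperature enlarges the radius, but only a larger batch enlarges $\B_N$.

\textbf{B. When the Border constraint can be dropped.}
At moderate temperatures the finite-batch loss is the unrestricted KL-DRO objective \eqref{eq:pop} at a higher temperature.

\begin{corollary}\label{cor:slack}
For $N\ge2$, every score satisfies $R_N^\tau(f)\le R_\infty^{a_N\tau}(f)$. If $\sup f-\inf f\le b_N\tau\log N$, then also $R_N^\tau(f)\ge R_\infty^{b_N\tau}(f)$.
\end{corollary}

Appendix~\ref{app:slack} contains the proof. For cosine scores, $N=256$ and $\tau\ge0.3$, the whole effect of the finite batch on the value of $\tau\Ls_{\mathrm{InfoNCE}}$ is a rise in temperature of at most $22\%$. For fixed $f$ and $\tau$ the condition holds for all large $N$, and $a_N,b_N\to1$. Thus \eqref{eq:sand} becomes \eqref{eq:pop} in the limit.

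\textbf{C. Hard-mining.}
The worst-case distribution in Theorem~\ref{thm:main}(i) is $Q^*=Q^{p^*}$, where $p_i^*\propto e^{f(y_i)/\tau}$. Lemma~\ref{lem:dual} shows that $D_N(Q^*\|Q_0)=C(p^*)$. Hence
\[
C(p^*)/b_N\le\KL(Q^*\|Q_0)\le C(p^*)/a_N .
\]
The average entropy of the softmax weights, which can be monitored during training, therefore determines the size of the adversary's shift up to the factor $b_N/a_N$.

\section{Relations among Batch DRO, InfoNCE and Mutual Information}\label{sec:mi}

With infinitely many negatives, the supremum of $-\Ls_{\mathrm{InfoNCE}}$ over scores is $I(X;Y)$ \cite[Section 4]{wu}. At finite $N$ the answer depends on whether a positive could have been selected from a batch of negatives.

\begin{theorem}\label{thm:mi}
Let $N\ge2$, and let $I_N$ be the supremum of $-\Ls^N_{\mathrm{InfoNCE}}$ over all bounded measurable scores. If $P_{Y|X=x}\in\B_N(P_Y)$ for $P_X$-almost every $x$, then
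\[
a_N\,I(X;Y)\le I_N\le b_N\,I(X;Y).
\]
Otherwise $I_N=\infty$.
\end{theorem}

Appendix~\ref{app:mi} contains the proof. When $0<I(X;Y)<\infty$, the optimized objective therefore always overestimates MI. It does so either by a factor of at most $b_N$ or by an infinite amount.

\section{Conclusion and Limitations}

InfoNCE with $N$ negatives is KL-penalized DRO over the Border set, at a temperature between $a_N\tau$ and $b_N\tau$, and this interval cannot be shortened. This extends the equivalence of Wu et al.\ to all batch sizes and temperatures with no additive error.

There are three limitations. 1) The equivalence concerns the decoupled loss with independent negatives. Adding the positive to the denominator only increases the loss, so Theorem~\ref{thm:gen} still applies, but we do not prove an equivalence for that loss. 2) The effective temperature depends on the model, so the two objectives need not share minimizers at any one fixed $t$. 3) The constants are worst-case over scores, and $b_N-1$ decays like $1/\log N$. When $N\gg e^{4/\tau}$, the additive bound of \cite{whiteley} can be more precise for cosine scores.

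\appendix
\section{Appendix of Proofs}

We write $\mu$ for the reference measure $Q_0$ and $R_N$ for $R_N^1$, so that $R_N^\tau(f)=\tau R_N(f/\tau)$. With $q=dQ/d\mu$ and $\psi(z)=z\log z-z+1$, we have $\KL(Q\|\mu)=\E_\mu[\psi(q)]$. We use the elementary bounds
\begin{equation}\label{eq:max}
\E\max_if(y_i)-\tau\log N\le R_N^\tau(f)\le\E\max_if(y_i).
\end{equation}
Every $Q\in\B_N(\mu)$ satisfies $Q(A)\le1-(1-\mu(A))^N\le N\mu(A)$. Hence $V_N^t$ is $N$-Lipschitz in the $L^1(\mu)$ norm, and $V_N^t(f_\theta(x,\cdot))$ is measurable in $x$.

\subsection{Proof of Proposition~\ref{prop:no}}\label{app:no}

\begin{proof}
Suppose such a $\phi$ exists. Let $l\le1\le h\le\infty$ be the endpoints of the interval on which it is finite. Take $f=s\mathbf 1_A$ with $\mu(A)=u\in(0,1)$, divide by $s$, and let $s\to\infty$. By \eqref{eq:max} and $D_\phi\ge0$,
\[
1-(1-u)^N=\sup\{Q(A):Q\ll\mu,\ D_\phi(Q\|\mu)<\infty\}=\min\{uh,\,1-(1-u)l\}.
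\]
The last equality holds because finiteness forces $l\le q\le h$, and densities that are constant on $A$ and on $A^c$ approach the bound. The left side is strictly concave in $u$ and the right side is piecewise affine, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Step 1 establishes the duality and Step 2 the lower bound. Steps 3--5 prove the upper bound on finite spaces by induction on the number of support points. Step 6 completes the proof.

\medskip\noindent\textbf{Step 1: Duality.}
We use the following case of Sion's theorem \cite{sion}. Consider a real function on a product of two convex sets, the first of which is compact. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then $\min\sup=\sup\min$.

\begin{lemma}\label{lem:dual}
For every $N\ge1$, Theorem~\ref{thm:main}(i) holds, the softmax rule $p^*$ satisfies $D_N(Q^{p^*}\|\mu)=C(p^*)$, and
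\begin{equation}\label{eq:dual}
D_N(Q\|\mu)=\sup_f\{\E_Q[f]-R_N(f)\}.
\end{equation}
The infimum defining $D_N$ is attained when it is finite. On a finite space, $D_N$ is jointly convex in $(Q,\mu)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:pop} within each batch, with the uniform law on the $N$ indices as reference. This gives
\[
R_N^\tau(f)=\max_p\{\E_{Q^p}[f]-\tau C(p)\},
\]
with the maximum attained at $p^*$. Grouping the rules by $Q^p$ gives the first identity in (i). It also shows that no rule with law $Q^{p^*}$ is cheaper than $p^*$.

The rules form a closed, bounded, convex subset of $L^2(\mu^{\otimes N};\mathbb R^N)$, which is weakly compact. The map $p\mapsto\E_{Q^p}[f]=\E\sum_ip_if(y_i)$ is linear and continuous. The cost is convex and norm continuous, hence weakly lower semicontinuous. By Sion's theorem,
\[
\sup_f\{\E_Q[f]-R_N(f)\}=\min_p\sup_f\{C(p)+\E_Q[f]-\E_{Q^p}[f]\}.
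\]
The inner supremum is $C(p)$ if $Q^p=Q$ and is infinite otherwise. This proves \eqref{eq:dual} and attainment. In the same way,
\[
\inf_{t>0}\max_p\{\E_{Q^p}[f]+t(\eta-C(p))\}=\max_{C(p)\le\eta}\E_{Q^p}[f],
\]
which is the second identity in (i).

Finally, the formula $\log z=\int_0^\infty(e^{-s}-e^{-sz})\,ds/s$ gives
\[
R_N(f)=-\log N+\int_0^\infty\Big(e^{-s}-\big(\E_\mu[\exp(-se^f)]\big)^N\Big)\frac{ds}s .
\]
This is concave in $\mu$. So \eqref{eq:dual} is a supremum of jointly convex functions of $(Q,\mu)$.
\end{proof}

The next lemma is a form of Border's theorem \cite{border}. We include a proof because we need the coupling in (c).

\begin{lemma}\label{lem:border}
On a finite space, the following are equivalent for $N\ge1$:
(a) $D_N(Q\|\mu)<\infty$;
(b) $Q\in\B_N(\mu)$;
(c) there is a pair $(Y,U)$, with $Y\sim\mu$ and $U$ uniform on $[0,1]$, such that $Q(A)=\E[NU^{N-1}\mathbf 1_A(Y)]$ for all $A$.
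The implication (a)$\Rightarrow$(b) holds on any space.
\end{lemma}

\begin{proof}
If all samples lie in $A$, so does the selected one. Thus (a) implies (b). Given (c), draw independent copies $(y_i,U_i)$ and select the index with the largest $U_i$. This rule has law $Q$, so (a) holds.

Assume (b). For an ordering $\sigma$ of the points, divide $[0,1]$ into consecutive intervals of lengths $\mu(y)$ in that order, and let $Y$ be the point whose interval contains $U$. The formula in (c) then defines a law $Q^\sigma$. Mixing the couplings shows that every convex combination of the $Q^\sigma$ satisfies (c). Given $f$, let $\sigma$ sort the points by increasing $f$. Then
\[
Q^\sigma(f\le t)=\mu(f\le t)^N\le Q(f\le t)\quad\text{for all }t,
\]
so $\E_Q[f]\le\E_{Q^\sigma}[f]$. No hyperplane strictly separates $Q$ from the convex hull of the $Q^\sigma$, and therefore $Q$ belongs to it.
\end{proof}

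\noindent\textbf{Step 2: The lower bound.}

\begin{lemma}\label{lem:lower}
For $N\ge2$, every rule satisfies $C(p)\ge a_N\KL(Q^p\|\mu)$.
\end{lemma}

\begin{proof}
The cost is the KL divergence of the law of $(I,y_1,\dots,y_N)$ from $\mathrm{Unif}\otimes\mu^{\otimes N}$. Map this tuple to $(y_I,y_{I+1},\dots,y_{I+N-1})$, with indices modulo $N$. The reference law maps to $\mu^{\otimes N}$. The marginals of the image law sum to $N\mu$, and the first is $Q=Q^p$. We apply data processing, then superadditivity of KL relative to a product measure, and then convexity to the last $N-1$ marginals. This gives
\[
C(p)\ge\KL(Q\|\mu)+(N-1)\KL\Big(\frac{N\mu-Q}{N-1}\Big\|\mu\Big).
\]
It remains to show that
\[
\chi(z)=(N-1)\psi\Big(\frac{N-z}{N-1}\Big)-(a_N-1)\psi(z)\ge0\qquad(0\le z\le N).
\]
We have $\chi(0)=\chi(1)=\chi'(1)=0$ and $\chi''(z)=\frac1{N-z}-\frac{a_N-1}z$. Since $1<a_N<\frac N{N-1}$, the function $\chi''$ is increasing and changes sign at some $z_0\in(0,1)$. On $[z_0,N]$ the function $\chi$ is convex, with minimum $\chi(1)=0$. On $[0,z_0]$ it is concave and nonnegative at both ends.
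\end{proof}

\noindent\textbf{Step 3: Splitting at a tight event.}
In Steps 3--5 the space is finite, and points of $\mu$-measure zero are discarded. Put
\[
\kappa_N=\log N-1+\frac1N,\qquad \gamma_N=\frac{1-1/N}{\log N}=\int_0^1N^{-z}\,dz .
\]
For $N\ge2$ we have $b_N=1/(1-\gamma_N)$ and $b_N\kappa_N=\log N$. The integral shows that $b_N$ decreases in $N$. For $Q\in\B_N(\mu)$ define
\[
H_N(Q\|\mu)=\log N-D_N(Q\|\mu),\qquad \Delta_N(Q\|\mu)=\kappa_N-\KL(Q\|\mu).
\]
The upper bound in \eqref{eq:comp} is equivalent to
\begin{equation}\label{eq:goal}
H_N(Q\|\mu)\ge b_N\Delta_N(Q\|\mu).
\end{equation}
Here $H_N$ is the largest expected entropy of the weights of a rule with law $Q$. For a coupling as in Lemma~\ref{lem:border}(c), the variable $Z=NU^{N-1}$ satisfies $\E[Z\log Z]=\kappa_N$ and $\E[Z|Y]=q(Y)$. Hence
\begin{equation}\label{eq:J}
\Delta_N(Q\|\mu)=J(NU^{N-1}),\qquad J(Z):=\E\Big[Z\log\frac Z{\E[Z|Y]}\Big].
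\end{equation}
The functional $J$ is nonnegative and positively homogeneous. It is convex by the log-sum inequality. For $N=1$ the Border set is $\{\mu\}$, and $H_1=\Delta_1=0$.

Call an event $A$ \emph{tight} if $0<\mu(A)<1$ and $Q(A)=\mu(A)^N$.

\begin{lemma}\label{lem:split}
Suppose \eqref{eq:goal} holds for all batch sizes at least $2$ and all reference measures with fewer support points than $\mu$. Then it holds for every $N\ge2$ and every $Q\in\B_N(\mu)$ that has a tight event.
\end{lemma}

\begin{proof}
Let $A$ be tight, put $\alpha=\mu(A)$, and take a coupling $(Y,U)$ for $Q$. The variable
\[
\big(\mathbf 1_A(Y)-\mathbf 1\{U\le\alpha\}\big)\big(U^{N-1}-\alpha^{N-1}\big)
\]
is nonnegative and has mean $(Q(A)-\alpha^N)/N=0$. So $\{Y\in A\}=\{U\le\alpha\}$ almost surely. Set $W=U/\alpha$ on this event and $W=(U-\alpha)/(1-\alpha)$ on its complement. Conditionally on either event, $W$ is uniform on $[0,1]$. Define $\mu'=\mu(\cdot|A)$, $\mu''=\mu(\cdot|A^c)$, and
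\[
Q'(S)=\E[NW^{N-1}\mathbf 1_S(Y)\mid Y\in A],\qquad
Q''_k(S)=\E[kW^{k-1}\mathbf 1_S(Y)\mid Y\notin A]
\]
for $1\le k\le N$. By Lemma~\ref{lem:border}, $Q'\in\B_N(\mu')$ and $Q''_k\in\B_k(\mu'')$.

Let $\pi_k=\binom Nk(1-\alpha)^k\alpha^{N-k}$. Then
\[
\alpha NU^{N-1}=\pi_0NW^{N-1}\ \text{ if }Y\in A,\qquad
(1-\alpha)NU^{N-1}=\sum_{k=1}^N\pi_kkW^{k-1}\ \text{ if }Y\notin A.
\]
The second identity is the derivative in $W$ of $(\alpha+(1-\alpha)W)^N=\sum_k\pi_kW^k$. These identities give $Q=\pi_0Q'+\sum_{k\ge1}\pi_kQ''_k$. Now split the expectation in \eqref{eq:J} according to whether $Y\in A$. Homogeneity and convexity of $J$ give
\begin{equation}\label{eq:Delta}
\Delta_N(Q\|\mu)\le\pi_0\Delta_N(Q'\|\mu')+\sum_{k=1}^N\pi_k\Delta_k(Q''_k\|\mu'').
\end{equation}

Consider the following rule. If all samples lie in $A$, apply an optimal rule for $Q'$. If exactly $k\ge1$ samples lie outside $A$, apply an optimal $k$-sample rule for $Q''_k$ to those samples, which are conditionally i.i.d.\ with law $\mu''$. These cases have probabilities $\pi_0$ and $\pi_k$, so the rule has law $Q$. Therefore
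\begin{equation}\label{eq:H}
H_N(Q\|\mu)\ge\pi_0H_N(Q'\|\mu')+\sum_{k=1}^N\pi_kH_k(Q''_k\|\mu'').
\end{equation}
Both $\mu'$ and $\mu''$ have fewer support points than $\mu$. For each term with batch size $k\ge2$, the hypothesis and $\Delta_k\ge0$ give $H_k\ge b_k\Delta_k\ge b_N\Delta_k$. The terms with $k=1$ vanish. Comparing \eqref{eq:Delta} with \eqref{eq:H} proves \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Step 4: Two support points.}

\begin{lemma}\label{lem:two}
Inequality \eqref{eq:goal} holds for every $N\ge2$ when $\mu$ has at most two support points.
\end{lemma}

\begin{proof}
With one point, $D_N=\KL=0$. So let the space be $\{0,1\}$, with $\mu(1)=u\in(0,1)$ and $Q(1)=m$. After relabeling, $u\le m\le\bar m:=1-(1-u)^N$. At $m=\bar m$ the event $\{0\}$ is tight, and Lemma~\ref{lem:split} applies.

\emph{Parametrization.}
Write $\gamma=\gamma_N$. For $\lambda\ge0$ let
\[
w=e^\lambda,\qquad K\sim\mathrm{Bin}(N,u),\qquad \xi=\frac{wK}{wK+N-K}.
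\]
The convex function $g(\lambda)=R_N(\lambda\mathbf 1_{\{1\}})$ has derivative $m(\lambda):=\E[\xi]$, and $m'(\lambda)=\E[\xi(1-\xi)]>0$. As $\lambda$ ranges over $[0,\infty)$, $m(\lambda)$ ranges over $[u,\bar m)$. Let $Q_\lambda$ be the law with $Q_\lambda(1)=m(\lambda)$, and let $\bar Q$ be the law with $\bar Q(1)=\bar m$. Adding a constant to $f$ does not change the expression in \eqref{eq:dual}, so
\[
D_N(Q_\lambda\|\mu)=\lambda m(\lambda)-g(\lambda)\le\lambda\bar m-g(\lambda)\le D_N(\bar Q\|\mu).
\]
We must show that
\[
F(\lambda):=(1-\gamma)D_N(Q_\lambda\|\mu)-\KL(Q_\lambda\|\mu)\le0 .
\]
We have $F(0)=0$, and the case $m=\bar m$ gives $\limsup_{\lambda\to\infty}F(\lambda)\le0$. Differentiation yields
\[
F'(\lambda)=m'(\lambda)\big(\delta(\lambda)-\gamma\lambda\big),\qquad
\delta(\lambda):=\lambda-\log\frac{m(1-u)}{u(1-m)}.
\]
If $F$ were positive somewhere, it would have a maximum in $(0,\infty)$. At that point $\delta=\gamma\lambda$ and $\delta'\le\gamma$. It is therefore enough to prove, for $\lambda>0$, that
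\begin{equation}\label{eq:cross}
\delta(\lambda)=\gamma\lambda\quad\Longrightarrow\quad\delta'(\lambda)>\gamma .
\end{equation}

\emph{A differential inequality.}
Put $s=N/(w-1)$, so that $w=1+N/s$, and let $K'\sim\mathrm{Bin}(N-1,u)$. Since $wK+N-K=(w-1)(K+s)$,
\[
m=wsu\,\E\frac1{K'+s+1},\qquad 1-m=s(1-u)\,\E\frac1{K'+s}.
\]
Let $\omega_j$ be the probability weights proportional to $\Pr(K'=j)/(j+s)$. Then $\omega_0=(1-u)^N/(1-m)$, and
\begin{equation}\label{eq:omega}
e^{-\delta}=\sum_j\omega_j\frac{j+s}{j+s+1}
\ge\omega_0\frac s{s+1}+(1-\omega_0)\frac{s+1}{s+2}
=\frac{s+1}{s+2}-\frac{\omega_0}{(s+1)(s+2)}.
\end{equation}
The variable $\xi$ vanishes when $K=0$. On the event $K\ge1$, which has probability $\bar m$, it is at least $w/(w+N-1)=(1+s/N)/(s+1)$. Cauchy--Schwarz gives $\E[\xi^2]\ge m^2/\bar m$. Hence
\[
\delta'=1-\frac{m'}{m(1-m)}=\frac{\E[\xi^2]-m^2}{m(1-m)}
\ge\frac{1-\bar m}{1-m}\cdot\frac m{\bar m}
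\ge\omega_0\,\frac{1+s/N}{s+1}.
\]
Eliminating $\omega_0$ by means of \eqref{eq:omega}, we obtain
\begin{equation}\label{eq:ode}
\delta'\ge\Big(1+\frac sN\Big)\big(s+1-(s+2)e^{-\delta}\big).
\end{equation}

\emph{Proof of \eqref{eq:cross}.}
We need two facts about $\gamma$:
\begin{equation}\label{eq:facts}
2\gamma\le1+1/N,\qquad (N+1)^\gamma>2 .
\end{equation}
The first is the trapezoid bound for the convex integrand $N^{-z}$. For the second, $\gamma\log(N+1)>1-1/N\ge3/4>\log2$ when $N\ge4$. For $N=2$ and $N=3$, the values of $\gamma\log(N+1)$ are $0.79\ldots$ and $0.84\ldots$, which also exceed $\log 2$.

Suppose $\delta=\gamma\lambda$, that is, $e^{-\delta}=w^{-\gamma}$. By \eqref{eq:omega}, $e^{-\delta}\ge s/(s+1)$, so $(1+N/s)^\gamma\le1+1/s$. The concave function $z\mapsto(1+Nz)^\gamma-1-z$ vanishes at $0$ and is positive at $1$ by \eqref{eq:facts}. It is thus positive on $(0,1]$, which forces $s<1$.

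Next apply $z^\gamma\le1-\gamma+\gamma z$ at $z=(N+1)/w=(N+1)s/(s+N)$. Together with \eqref{eq:facts}, this gives
\[
\Big(1+\frac sN\Big)w^{-\gamma}<\frac12\Big(1+\frac sN\Big)(1-\gamma+\gamma z)=\frac12\Big(1-\gamma+\gamma s+\frac sN\Big).
\]
Substituting into \eqref{eq:ode},
\begin{align*}
\delta'&>\Big(1+\frac sN\Big)(1+s)-\Big(1+\frac s2\Big)\Big(1-\gamma+\gamma s+\frac sN\Big)\\
&=\gamma+\frac s2(1-\gamma)+\frac{s^2}2\Big(\frac1N-\gamma\Big)
\ \ge\ \gamma+\frac{s^2}2\Big(1+\frac1N-2\gamma\Big)\ \ge\ \gamma .
\end{align*}
The last two inequalities use $s<1$ and \eqref{eq:facts}. This proves \eqref{eq:cross}.
\end{proof}

\noindent\textbf{Step 5: Induction on the support.}

\begin{lemma}\label{lem:finite}
On a finite space, $D_N(Q\|\mu)\le b_N\KL(Q\|\mu)$ for all $N\ge2$ and $Q\in\B_N(\mu)$.
\end{lemma}

\begin{proof}
We use induction on the number $d$ of support points of $\mu$, for all $N$ simultaneously. Lemma~\ref{lem:two} covers $d\le2$. Let $d\ge3$. There is a nonzero vector $v$ on the support with $\sum_yv(y)=\sum_yq(y)v(y)=0$. Put $\mu_t=\mu+tv$ and $Q_t=q\mu_t$. This changes the reference measure while keeping the likelihood ratio fixed. Let
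\[
T=\{t\in\mathbb R:\ \mu_t\ge0\text{ and }Q_t(A)\ge\mu_t(A)^N\text{ for all }A\}.
\]
This set contains $0$ and is closed. It is bounded because $v$ has entries of both signs. It is convex because $Q_t(A)-\mu_t(A)^N$ is concave in $t$ where $\mu_t\ge0$. So $T$ is a compact interval.

On $T$, the function $\KL(Q_t\|\mu_t)=\sum_y\mu_t(y)\psi(q(y))$ is affine, and $D_N(Q_t\|\mu_t)$ is convex by Lemma~\ref{lem:dual}. It therefore suffices to prove $D_N-b_N\KL\le0$ at the endpoints of $T$. The constraints for the empty set and the whole space hold identically. So at an endpoint either $\mu_t$ loses a support point or $Q_t$ has a tight event. The induction hypothesis covers the first case, and Lemma~\ref{lem:split} covers the second.
\end{proof}

\noindent\textbf{Step 6: General spaces and optimality.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is in Lemma~\ref{lem:dual}.

(ii) Finiteness implies $Q\in\B_N(\mu)$ by Lemma~\ref{lem:border}, and the lower bound is Lemma~\ref{lem:lower}. Now let $Q\in\B_N(\mu)$. Both terms in \eqref{eq:dual} are $1$-Lipschitz in the supremum norm, so the supremum may be restricted to simple functions. Thus $D_N(Q\|\mu)$ is the supremum of the batch divergences of the laws induced on finite measurable partitions. Each induced pair satisfies the Border condition, so its batch divergence is at most $\log N$ by Lemma~\ref{lem:border}. By Lemma~\ref{lem:finite} and data processing, it is also at most $b_N\KL(Q\|\mu)$.

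(iii) Substituting (ii) into (i) gives \eqref{eq:sand}. On $\B_N(\mu)$ we have $\KL\le D_N\le\log N$, so $t\mapsto\Ls^{N,t}_{\mathrm{CL\text{-}DRO}}$ is Lipschitz. Integrate \eqref{eq:sand} over anchors and apply the intermediate value theorem.

(iv) Take an event $A$ with $\mu(A)=u$, and let $u\to0$.

First select uniformly among the samples in $A$, or among all samples if none is in $A$. The selected law $Q$ has constant density on $A$ and on $A^c$, and $Q(A)=1-(1-u)^N$. Hence
\[
\KL(Q\|\mu)=Nu\log N-(N-1)u+o(u)=Nu\kappa_N+o(u).
\]
Any rule with this law must select a sample in $A$ whenever there is one. It therefore pays $\log N$ when there is exactly one, so $D_N(Q\|\mu)\ge Nu(1-u)^{N-1}\log N$. Together with (ii), this shows $D_N/\KL\to b_N$.

Next select uniformly among the samples outside $A$, or among all samples if none is outside $A$. Now $Q(A)=u^N$ and $\KL(Q\|\mu)=u+o(u)$. This rule costs $Nu\log\frac N{N-1}+O(u^2)$. Together with (ii), this shows $D_N/\KL\to a_N$. So both constants in \eqref{eq:comp} are optimal.

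Finally, \eqref{eq:dual} gives $\tau D_N(Q\|\mu)=\sup_f\{\E_Q[f]-R_N^\tau(f)\}$. If $R_N^\tau\ge V_N^{b\tau}$ for all $f$, it follows that $D_N\le b\KL$ on $\B_N(\mu)$, so $b\ge b_N$. If $R_N^\tau\le V_N^{a\tau}$ for all $f$, then $R_N^\tau\le R_\infty^{a\tau}$ by \eqref{eq:pop}. The Donsker--Varadhan formula $\KL(Q\|\mu)=\sup_f\{\E_Q[f]-\log\E_\mu[e^f]\}$ then gives $D_N\ge a\KL$, so $a\le a_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\begin{proof}
(i) We may assume $\KL(Q\|\mu)<\infty$. By uniform approximation we may also assume that $f$ is simple. Passing to the partition into its level sets increases neither $\KL$ nor $\varepsilon_N$, so we may assume that the space is finite. Write $\varepsilon=\varepsilon_N(Q)$. If $\varepsilon=0$, then $Q\in\B_N(\mu)$ and \eqref{eq:sand} applies.

Otherwise we clip the density, as in the flattest approximation of \cite{hos}. We have
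\[
\varepsilon\le\sup_A\{\mu(A)-Q(A)\}=\E_\mu(1-q)_+=\E_\mu(q-1)_+ .
\]
So there are $l\le1\le h$ with $\E_\mu(l-q)_+=\E_\mu(q-h)_+=\varepsilon$. Let $\tilde Q$ have density $\tilde q=\min\{\max\{q,l\},h\}$. It is a probability measure at total variation distance $\varepsilon$ from $Q$. Since $\tilde q$ lies between $q$ and $1$, we have $\psi(\tilde q)\le\psi(q)$, and so $\KL(\tilde Q\|\mu)\le\KL(Q\|\mu)$.

We check that $\tilde Q\in\B_N(\mu)$. A nonempty proper sublevel set $S$ of $\tilde q$ contains $\{q<l\}$ and is disjoint from $\{q>h\}$. Hence $\tilde Q(S)=Q(S)+\varepsilon\ge\mu(S)^N$. For an arbitrary event $A$, write $\mu(A)=(1-t)\mu(S)+t\mu(S')$ with $t\in[0,1]$. Here $S\subset S'$ are consecutive sublevel sets, with the empty set and the whole space allowed. If $c$ is the value of $\tilde q$ on $S'\setminus S$, both $S$ and $S'$ minimize the signed measure $\tilde Q-c\mu$. Therefore
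\[
\tilde Q(A)\ge(1-t)\tilde Q(S)+t\tilde Q(S')\ge(1-t)\mu(S)^N+t\mu(S')^N\ge\mu(A)^N .
\]
Applying \eqref{eq:sand} to $\tilde Q$ and using $\E_Q[f]\le\E_{\tilde Q}[f]+M\varepsilon$ proves \eqref{eq:any}.

For optimality, suppose \eqref{eq:any} holds with $b$ in place of $b_N$. As $\tau$ varies, $f/\tau$ ranges over all bounded functions up to additive constants. So \eqref{eq:dual} gives $D_N\le b\KL$ on $\B_N(\mu)$, and $b\ge b_N$ by Theorem~\ref{thm:main}(iv). Next take $Q$ with finite KL divergence and $\varepsilon_N(Q)>0$, take $f=M\mathbf 1_{A^c}$, and let $\tau\to0$. By \eqref{eq:max}, $\E_Q[f]-R_N^\tau(f)\to M(\mu(A)^N-Q(A))$. Taking the supremum over $A$ shows that the coefficient $M$ is needed.

(ii) For a fixed model and $S\subseteq\{1,\dots,N\}$, put
\[
G_S=\E_{P_X}\Big[\tau\log\Big(\frac1{|S|}\sum_{i\in S}e^{f_\theta(x,y_i)/\tau}\Big)\Big].
\]
By concavity of the logarithm, $G_{\{1,\dots,N\}}\ge\bar G:=\binom Nn^{-1}\sum_{|S|=n}G_S$. The variable $\bar G$ is a U-statistic of degree $n$. Its kernel takes values in an interval of length $M$, and its mean is $\E_{P_X}[R_n^\tau(f)]$. Hoeffding's inequality for such U-statistics \cite[Section 5]{hoeffding} states that
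\[
\Pr(\bar G\le\E\bar G-z)\le\exp\big(-2\lfloor N/n\rfloor z^2/M^2\big).
\]
Take a union bound over $\mathbb F$. Then combine it with \eqref{eq:any} at batch size $n$, integrated over anchors.

(iii) The density of $Q^{\mathrm{ideal}}$ is at most $1/(1-r)$, which gives the KL bound. If $\mu(A)=u$, then $Q^{\mathrm{ideal}}(A)\ge(u-r)_+/(1-r)$. The function $u^n-(u-r)_+/(1-r)$ is at most $r^n$ on $[0,r]$. On $[r,1]$ it is convex, with endpoint values $r^n$ and $0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:slack}}\label{app:slack}

\begin{proof}
The first claim follows from \eqref{eq:sand}, since $V_N^t\le R_\infty^t$. For the second, let $Q$ be the Gibbs law at temperature $b_N\tau$. By assumption, any two values of its density have ratio at most $N$. If $\mu(A)=u$, then
\[
Q(A)\ge\frac u{u+N(1-u)}\ge u^N .
\]
The last step holds because $u^N+Nu^{N-1}(1-u)\le1$ by the binomial theorem. So $Q\in\B_N(\mu)$ and $V_N^{b_N\tau}(f)=R_\infty^{b_N\tau}(f)$. Now apply \eqref{eq:sand}.
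\end{proof}

\subsection{Proof of Theorem~\ref{thm:mi}}\label{app:mi}

\begin{proof}
Rescaling the score, we may take $\tau=1$. Write $P_x=P_{Y|X=x}$.

Suppose $P_x\in\B_N(\mu)$ almost surely. By \eqref{eq:sand}, $\E_{P_x}[f]-R_N(f)\le b_N\KL(P_x\|\mu)$, and integration gives $I_N\le b_NI(X;Y)$. For the lower bound take $f=a_Ng$ with $g$ bounded. Corollary~\ref{cor:slack} and Jensen's inequality give
\[
-\Ls^N_{\mathrm{InfoNCE}}\ge a_N\big(\E_{P_{XY}}[g]-\log\E_{P_X\otimes P_Y}[e^g]\big).
\]
By the Donsker--Varadhan formula, the supremum of the right side over $g$ is $a_NI(X;Y)$.

Suppose instead that $P_x\notin\B_N(\mu)$ with positive probability. Fix a countable algebra that generates the Borel sets. A violating event can be approximated in $(P_x+\mu)$-measure by members of this algebra, so some member also violates the Border condition. By countability there is a single event $A$ for which $S=\{x:P_x(A)<\mu(A)^N\}$ has positive probability. Take $f(x,y)=-s\mathbf 1_S(x)\mathbf 1_A(y)$. By \eqref{eq:max},
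\[
-\Ls^N_{\mathrm{InfoNCE}}\ge s\,\E_{P_X}\big[\mathbf 1_S(x)\big(\mu(A)^N-P_x(A)\big)\big],
\]
which tends to infinity as $s\to\infty$.
\end{proof}

\end{document}
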